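# THE APPROXIMATION THRESHOLD OF MULTIMODE MULTIPRODUCT NETWORK ASSIGNMENT WITH NONCONVEX COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how closely the least total cost assignment of several products to a multimodal network can be approximated when the costs are not convex. The cost functions come from any fixed finite family of continuous, nondecreasing, efficiently computable functions with at least linear growth and bounded elasticity. The network and the origin/destination pairs are part of the input. Let $\rho$ be the largest ratio between a function of the family and its convex envelope. When $\rho$ is finite, a linear program attains the ratio $(1+\varepsilon)\rho$. Every ratio below $\rho$ is NP-hard to attain, on one-way and two-way networks alike. For polynomial delays with nonnegative coefficients and product dependent values of time, we obtain the threshold in closed form. With quartic delays and a tenfold spread in these values it is about 1.65, whereas flows that satisfy the marginal cost conditions may cost more than 7.9 times the optimum.

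**Key words:** multicommodity flows, nonconvex costs, convex envelope, values of time, hardness of approximation.

## RÉSUMÉ

Nous étudions l'affectation de plusieurs produits à un réseau multimodal, pour toute famille finie de coûts continus, non décroissants, calculables efficacement, à croissance au moins linéaire et d'élasticité bornée. Si P ≠ NP, le seuil d'approximation est exactement le plus grand rapport entre un coût et son enveloppe convexe. Nous l'explicitons pour des délais polynomiaux à coefficients non négatifs et des valeurs du temps propres à chaque produit.

**Mots-clés :** multiflots, coûts non convexes, enveloppe convexe, valeurs du temps, inapproximabilité.

## 1.0 Introduction

Strategic freight planning requires the routing of many products over shared infrastructure at least total cost. Guélat, Florian and Crainic (1987) gave a model for this purpose in which the cost of a link depends on the flow of every product, on the link itself and on the links parallel to it. Their formulation admits nonconvex costs. Their convergence proof and their lower bound assume that the total cost is convex.

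This assumption fails as soon as the products differ in the value that they attach to time. If a link carries traffic $Y$, of total time value $X$, its delay cost is $X\,d(Y)$. The Hessian in $(X,Y)$ has determinant $-d'(Y)^2$, which is negative wherever there is congestion. Convexity may also be lost through meets of opposing trains on a single track, and through volume discounts. Our subject is what can be computed in these cases.

Multiclass system optimal assignment goes back to Dafermos (1972). The nonconvexity caused by different values of time, and the resulting multiplicity of marginal cost equilibria, were studied by Engelson and Lindberg (2006) and by Clark et al. (2009). Lazar, Coogan and Pedarsani (2018) bounded the inefficiency of selfish routing for a related cost. The usual treatment of a nonconvex cost in global optimization begins by replacing it with its convex envelope (Falk and Soland, 1969; Croxton, Gendron and Magnanti, 2003). These works leave open whether an efficient method can guarantee more than this first step does.

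Approximation ratios have been studied for two other classes of models. For concave costs, Andrews (2004) excluded constant ratios on undirected networks under a randomized complexity assumption, and logarithmic ratios are attainable (Gholami and Hajiaghayi, 2026). For indivisible users and a convex function of a scalar load, Makarychev and Sviridenko (2018) gave a rounding algorithm and Paccagnan and Gairing (2021) found the exact threshold. The latter result is the closest in form to ours. Its hardness proof concerns users who choose among listed sets of resources, and the hardness comes from indivisibility: with divisible flows those models are convex programs.

We treat divisible flows on networks, with vector loads. Under the regularity assumptions of section 3, the threshold for any finite family of cost functions is the largest ratio between a function and its convex envelope. The algorithmic half of this statement follows classical lines. The main contribution is the converse: unless P = NP, no polynomial algorithm improves on the convex envelope in the worst case, whatever the shape of the cost. In particular, the convexity assumed in 1987 is exactly the condition for an approximation scheme to exist. For polynomial delays we evaluate the threshold and attain it by a convex model to which the original algorithm applies.

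The hardness proof borrows three ideas. The random assignments of section 5 are a form of the partition systems of Feige (1998), also used by Paccagnan and Gairing. The use of large girth to keep traffic on intended routes follows Andrews. The use of expanders to raise the girth of a constraint system follows Kun (2013). The additional task here is to lose no constant factor, although flows may split, change routes at shared links and travel in both directions.

Sections 2 and 3 describe the network and the model and state the main results. Section 4 gives the algorithm, and sections 5 and 6 prove that its ratio cannot be improved. Section 7 evaluates the threshold for specific cost functions. Section 8 compares it with the quality of stationary flows.

## 2.0 The Network Representation

We use the representation of Guélat, Florian and Crainic. A *link* is specified by its initial node, its final node and its mode. A *transfer* is a permitted movement from a link to a following one. A *path* is a sequence of distinct consecutive links in which two successive links either form a transfer or have the same mode.

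The links are partitioned into *facilities*. The links of a facility join the same two nodes, and each has orientation $+$ or $-$. A one-way road is a facility with one link. A single track used in both directions by two kinds of train is a facility with four links. Each transfer is counted as a further facility with one link.

A *stream* of a facility is a product together with one of its links, that is, a triplet (product, mode, orientation). The *load* of the facility is the vector of the flows of its streams. A facility *type* consists of a set $S$ of streams and a cost function $f:\mathbb R_+^S\to\mathbb R_+$. We denote a type by its function.

For a vector $z\ge0$, $|z|$ is the sum of its coordinates. We write $[L]=\{1,\dots,L\}$ and $x_+=\max(x,0)$, coordinatewise for vectors.

## 3.0 The Multimode Multiproduct Model

A finite family $\mathcal F$ of types is fixed. An instance gives a network, and for each facility $e$ a type $f_e\in\mathcal F$ and a rational length $\lambda_e\ge0$. It also gives a list of *shipments*. Shipment $j$ has an origin, a destination, a product, a subset of permitted modes and a rational demand $g_j>0$.

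Each demand may be divided in any way among its permitted paths, of which we suppose there is at least one. Let $\Omega$ be the polytope of the resulting loads $v=(v_e)$. The problem is

$$F^*=\min_{v\in\Omega}F(v),\qquad F(v)=\sum_e\lambda_e f_e(v_e). \qquad [1]$$

We use the following assumptions on a type $f$.

**Assumption 1:** $f$ is continuous and nondecreasing in each coordinate, and $f(0)=0$.

**Assumption 2:** There is a constant $c_0$ such that $|z|\le c_0(1+f(z))$ for all $z\ge0$.

**Assumption 3:** There is an integer $D$ such that $f(tz)\le t^Df(z)$ for all $z\ge 0$ and $t\ge1$. For rational $z$ and $\varepsilon>0$, a rational number $\tilde f(z)\in[f(z),(1+\varepsilon)f(z)]$ can be computed in time polynomial in $1/\varepsilon$ and the size of the data.

Assumption 2 says that the average cost stays bounded away from zero at large volumes. Assumption 3 is needed only for the algorithm and for evaluating the cost of a flow.

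The *convexity gap* $\rho(f)\in[1,\infty]$ is the least number $\rho$ such that

$$f\Big(\sum_k\mu_kz_k\Big)\le\rho\sum_k\mu_kf(z_k) \qquad [2]$$

for all finite convex combinations of points $z_k\ge0$. It is infinite if there is no such number. Thus $\rho(f)$ is the supremum of the ratio between $f$ and its convex envelope, and $\rho(f)=1$ exactly when $f$ is convex. Let $\rho(\mathcal F)=\max_{f\in\mathcal F}\rho(f)$.

**Theorem 1:** Suppose that the types in $\mathcal F$ satisfy Assumptions 1 and 3 and that $\rho(\mathcal F)<\infty$. In time polynomial in the size of the instance and in $1/\varepsilon$, one can compute $v\in\Omega$ and a number $LB$ such that
$$LB\le F^*\le F(v)\le(1+\varepsilon)\,\rho(\mathcal F)\,LB .$$

**Theorem 2:** Let $f$ satisfy Assumptions 1 and 2, and let $1\le r<\rho(f)$. It is NP-hard to approximate $F^*$ within the factor $r$. This holds even when every facility has type $f$ and length 1, there are no transfers, all demands are equal, each shipment is restricted to one mode, and the node degrees are bounded by a constant depending on $f$ and $r$.

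Under Assumptions 1 to 3, and unless P = NP, the approximation threshold of [1] is therefore $\rho(\mathcal F)$. In particular, [1] has a polynomial approximation scheme if and only if every function in $\mathcal F$ is convex.

Assumption 2 cannot be omitted from Theorem 2. On two-way facilities the cost $\min(|z|,1)$ has an infinite convexity gap, yet it admits a constant ratio (Kumar, Gupta and Roughgarden, 2002).

## 4.0 A Solution Algorithm

The algorithm minimizes the convex envelope on a geometric grid, of the kind used for concave costs by Magnanti and Stratila (2012). Let $0<\varepsilon\le1$. Let $n_1$ be one plus the number of links and transfers, and let $\bar g$ be the total demand.

**Algorithm B**

*Step 0 - Grid.* Set $\theta=\varepsilon\min_jg_j/(2n_1)$. Let $Z$ consist of $0$ and the numbers $\theta(1+\varepsilon)^k$, $k=0,1,\dots$, up to the first one that is at least $\bar g$. Let $Z_e$ be the set of loads of facility $e$ with all coordinates in $Z$.

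*Step 1 - Linear program.* Minimize $\sum_e\lambda_e\sum_{z\in Z_e}\mu_{ez}\tilde f_e(z)$ subject to
$$v\in\Omega,\qquad v_e\le\sum_{z\in Z_e}\mu_{ez}z,\qquad\sum_{z\in Z_e}\mu_{ez}=1,\qquad\mu\ge0 .$$
Let $V$ be the optimal value.

*Step 2 - Output.* Return $v$ and $LB=V/(1+\varepsilon)^{2D+1}$.

The constraint $v\in\Omega$ is written with one flow per shipment, in the graph whose nodes are the permitted links and whose arcs are the permitted successions. Any circulation in the solution is discarded, which only lowers the loads. Since $\mathcal F$ is fixed, the sets $Z_e$ have polynomial size, and so does the linear program.

**Proof of Theorem 1:** By monotonicity and [2],
$$F(v)\le\sum_e\lambda_ef_e\Big(\sum_z\mu_{ez}z\Big)\le\rho(\mathcal F)\,V .$$

Let $v^*$ be optimal for [1]. By Carathéodory's theorem we may suppose that each shipment uses at most $n_1$ paths. Delete the paths that carry less than $\theta$. This removes at most $\varepsilon g_j/2$ from shipment $j$, so its demand is restored by multiplying the remaining path flows by a factor of at most $1+\varepsilon$.

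We obtain $v'\in\Omega$ with $v'\le(1+\varepsilon)v^*$, whose nonzero coordinates lie in $[\theta,\bar g]$. Round $v'_e$ upward to a point $z_e\in Z_e$ and put $\mu_{ez_e}=1$. This is feasible in Step 1, and $z_e\le(1+\varepsilon)^2v_e^*$. Assumption 3 gives $V\le(1+\varepsilon)^{2D+1}F^*$. The theorem follows on dividing $\varepsilon$ by a suitable constant. ∎

We now take up the converse.

## 5.0 Complexity Analysis of the Model

Fix $f$ and $r$ as in Theorem 2, and let $S$ be the set of streams of $f$. Some convex combination violates [2] with $\rho=r$. By continuity we may take its weights rational and its points rational and strictly positive. After repeating points we have $z_1,\dots,z_J$, with $J\ge2$, such that

$$f(\bar z)>r\varphi,\qquad\text{where}\quad\bar z=\frac1J\sum_{k=1}^Jz_k,\quad\varphi=\frac1J\sum_{k=1}^Jf(z_k). \qquad [3]$$

Let $B$ be the largest coordinate of these points, and let $\hat f=f(B,\dots,B)$.

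We shall build networks of two kinds. In the first, the loads can be made to take the values $z_1,\dots,z_J$ equally often. In the second, every flow of moderate cost places nearly $\bar z$, or more, on almost every facility that matters.

We start from the following result of Arora et al. (1998) and Raz (1998), in the regular form given by Feige (1998).

**Label cover theorem:** For each $\delta>0$ there are integers $L,R,d_U,d_W$ for which the following problem is NP-hard. The input is a bipartite graph on $U\cup W$, with all degrees equal to $d_U$ in $U$ and to $d_W$ in $W$, and a map $\pi_{uw}:[L]\to[R]$ for each edge. A labeling gives each $u$ a label in $[L]$ and each $w$ a label in $[R]$. It satisfies the edge $uw$ if $\pi_{uw}$ sends the first label to the second. One must distinguish *positive* instances, where some labeling satisfies every edge, from *negative* instances, where no labeling satisfies more than a fraction $\delta$ of the edges.

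The number $R$ may be increased freely by adding unused labels.

A *shipment class* is a pair $i=(u,s)\in U\times S$. A *facility class* is a pair $t=(w,\chi)$, where $w\in W$ and $\chi$ is any map from $[R]$ to $[J]$. For $\ell\in[L]$ define

$$a(t,i,\ell)=\frac{z^s_{\chi(\pi_{uw}(\ell))}}{d_W}\quad\text{if } uw \text{ is an edge},\qquad a(t,i,\ell)=0\quad\text{otherwise}.$$

Given a probability vector $x_i$ on $[L]$ for each shipment class, define $y_t(x)\in\mathbb R_+^S$ by

$$y_t^s(x)=\sum_{u\in U}\sum_{\ell\in[L]}a(t,(u,s),\ell)\,x_{(u,s)}(\ell). \qquad [4]$$

The sum of the coefficients in [4] is at most $LB$. Below, $\operatorname{avg}$ denotes a uniform average.

**Lemma 1:** For a positive instance there is an $x$ with entries in $\{0,1\}$ such that $\operatorname{avg}_tf(y_t(x))=\varphi$. For a negative instance, every $x$ and every $s$ satisfy $\operatorname{avg}_t|y_t^s(x)-\bar z^s|\le B\sqrt\delta$.

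**Proof:** In the positive case take a labeling that satisfies all edges, and concentrate each $x_{(u,s)}$ on the label of $u$. If $b$ is the label of $w$, then $y_{(w,\chi)}(x)=z_{\chi(b)}$. For uniform $\chi$ the index $\chi(b)$ is uniform on $[J]$, which proves the first claim.

In the negative case fix $s$, and define a probability vector on $[R]$ by
$$\xi_w(b)=\frac1{d_W}\sum_{u\text{ adjacent to }w}\ \sum_{\ell:\,\pi_{uw}(\ell)=b}x_{(u,s)}(\ell).$$
Label each $u$ according to $x_{(u,s)}$ and each $w$ according to $\xi_w$, independently. The expected fraction of satisfied edges is $\operatorname{avg}_w\sum_b\xi_w(b)^2$, which is therefore at most $\delta$.

Now $y^s_{(w,\chi)}(x)=\sum_b\xi_w(b)z^s_{\chi(b)}$. For uniform $\chi$ the values $\chi(b)$ are independent. The sum thus has mean $\bar z^s$ and variance at most $B^2\sum_b\xi_w(b)^2$. Average over $w$ and apply the Cauchy-Schwarz inequality. ∎

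The coefficients in [4] will be realized by bundles of small shipments. The next lemma allows each bundle to sample its class accurately without creating short cycles.

**Lemma 2:** For every $\eta'>0$ there is an integer $k$ with the following property. For all positive integers $C$ and $G$ there are a finite set $\Gamma$ and permutations $\sigma_{c\nu}$ of $\Gamma$, $c\in[C]$, $\nu\in[k]$, such that:

(i) for each $c$ and each $\psi:\Gamma\to[0,1]$,
$$\operatorname{avg}_\gamma\Big|\frac1k\sum_{\nu}\psi(\sigma_{c\nu}\gamma)-\operatorname{avg}\psi\Big|\le\eta' ;$$

(ii) if $1\le m\le G$ and consecutive pairs in the sequence $(c_1,\nu_1),\dots,(c_{2m},\nu_{2m})$ are distinct, then
$$\sigma_{c_{2m}\nu_{2m}}^{-1}\,\sigma_{c_{2m-1}\nu_{2m-1}}\cdots\sigma_{c_2\nu_2}^{-1}\,\sigma_{c_1\nu_1}$$
has no fixed point.

**Proof:** We use the theorem of Lubotzky, Phillips and Sarnak (1988). Let $p_0\equiv1\pmod4$ be prime, and let $p_1\equiv1\pmod{4p_0}$ be a sufficiently large prime. Then $\Gamma=PSL_2(\mathbb F_{p_1})$ has $p_0+1$ generators $\tau_0^{\pm1},\dots,\tau_{(p_0-1)/2}^{\pm1}$ with two properties:

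- No nonempty reduced word in them of length less than $2\log_{p_0}p_1$ equals the identity.
- The adjacency operator of their Cayley graph has norm at most $2\sqrt{p_0}$ on functions of mean zero.

Put $k=p_0-1$, and let $\omega_1,\dots,\omega_k$ be the generators other than $\tau_0^{\pm1}$. Let $\sigma_{c\nu}$ be left multiplication by $\tau_0^c\omega_\nu\tau_0^{-c}$.

Removing two generators changes the norm by at most 2, and conjugation does not change it. The averaging operator in (i) therefore has norm at most $(2\sqrt{p_0}+2)/(p_0-1)$ on functions of mean zero. Choose $p_0$ so that this is at most $\eta'$. Then (i) follows from the Cauchy-Schwarz inequality.

Expand the product in (ii) and collect adjacent powers of $\tau_0$. Two successive letters $\omega$ with different indices $c$ are separated by a nonzero power of $\tau_0$. Two with the same index $c$ appear as $\omega_\nu^{\pm1}\omega_{\nu'}^{\mp1}$ with $\nu\ne\nu'$, and do not cancel. We obtain a nonempty reduced word of length at most $2G(2C+1)$. For large $p_1$ it is not the identity, so multiplication by it has no fixed point. ∎

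## 6.0 The Reduction Network

Let
$$c_1=2|S|B+3c_0(1+\hat f).$$
By [3] and continuity, there is a number $\eta\le1$, the reciprocal of an integer, such that $c_1\sqrt\eta<1$ and

$$(1-c_1\sqrt\eta)\,f\big((\bar z-\sqrt\eta\,\mathbf 1)_+\big)>r\,(\varphi+2\eta\hat f). \qquad [5]$$

Here $\mathbf 1$ is the vector of ones. We take the label cover problem with $\delta=\eta^2$, and increase $R$ until

$$J^R\ge2L|S|d_W/\eta^2 . \qquad [6]$$

The network is built in three steps.

*Step 1 - Base graph.* Choose a rational $a_0>0$ of which all the numbers $z_k^s/d_W$ are integer multiples. Join each shipment class $i$ to each facility class $t$ by $a(t,i,\ell)/a_0$ parallel edges with label $\ell$, for every $\ell$. The degrees of this multigraph are bounded by a constant $\Delta_0$. Color its edges greedily with $C=2\Delta_0$ colors, so that edges with a common end have different colors.

Take $k$ from Lemma 2 with $\eta'=\eta/L$, and set
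$$g=a_0/k,\qquad\Delta=k\Delta_0,\qquad G=\Delta^2/\eta^2 .$$
Then take $\Gamma$ and the permutations for these values of $C$ and $G$. All these objects depend only on $f$ and $r$.

*Step 2 - Incidence graph.* Create a shipment $(i,\gamma)$ for every shipment class and a *main facility* $(t,\gamma)$ for every facility class, for each $\gamma\in\Gamma$. For each base edge $it$ of color $c$ and label $\ell$, each $\nu\in[k]$ and each $\gamma$, join $(t,\gamma)$ to $(i,\sigma_{c\nu}\gamma)$ by an edge with label $\ell$. The resulting bipartite multigraph $I$ has degrees at most $\Delta$.

The edges at any vertex of $I$ carry distinct pairs $(c,\nu)$. A cycle of length $2m\le2G$ would therefore contradict Lemma 2(ii). Hence

$$I\text{ has no cycle of length at most }2G,\text{ and in particular no parallel edges.} \qquad [7]$$

*Step 3 - Routes.* Each main facility receives two end nodes of its own, and has length 1. A shipment $j$ of class $(u,s)$ receives an origin $o_j$ and a destination $d_j$ of its own. It has demand $g$, and the product and the single mode of the stream $s$.

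For each label $\ell$, list the main facilities joined to $j$ in $I$ by edges with label $\ell$. The list is nonempty, because the points $z_k$ are positive. *Route $\ell$* of $j$ starts at $o_j$, crosses these facilities in the listed order and in the orientation of $s$, and ends at $d_j$.

The gaps in the route are filled by new facilities, called *connectors owned by $j$*. They are placed so that the route also crosses them in the orientation of $s$. The first and last are *access* connectors, of length $1/\eta$. The others are *inner* connectors, of length $\eta/\Delta$. Every facility has type $f$, and there are no transfers.

By [7], the $L$ routes of a shipment have no common node other than $o_j$ and $d_j$. Each crosses at most $\Delta$ main facilities.

Let $n=|W|J^R|\Gamma|$ be the number of main facilities. There are at most $\Delta n$ inner connectors. There are $2L|S||U||\Gamma|$ access connectors, and this is at most $\eta^2n$ by [6], since $|U|\le d_W|W|$. The network has size linear in that of the label cover instance.

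**Lemma 3:** For a positive instance, $F^*\le n(\varphi+2\eta\hat f)$.

**Proof:** Take $x$ from Lemma 1, and send each shipment of class $i$ on the route $\ell$ for which $x_i(\ell)=1$. Each base edge at $t$ whose label is the one chosen by its class contributes $kg=a_0$ to the facility $(t,\gamma)$. The load of this facility is thus $y_t(x)$, and the main facilities cost $n\varphi$.

A connector carries at most $g\le B$. The total length of the connectors is at most $\eta^2n/\eta+\Delta n\cdot\eta/\Delta=2\eta n$. ∎

Shipments are not obliged to follow their routes. We next show that an arbitrary path either follows most of one route or uses many connectors. For a path $Q$, let $\operatorname{acc}(Q)$ and $\operatorname{inn}(Q)$ be the numbers of access and inner connectors that it crosses. Orientations are ignored in the following lemma, so it covers one-way and two-way types together.

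**Lemma 4:** Let $Q$ be a path from $o_j$ to $d_j$ with no repeated node. There is a route of $j$ such that the number $\operatorname{miss}(Q)$ of its main facilities which $Q$ does not cross in the direction of the route satisfies

$$\operatorname{miss}(Q)\le2\operatorname{acc}(Q)+\frac\Delta G\operatorname{inn}(Q). \qquad [8]$$

**Proof:** If $Q$ has at least $G$ connectors, the right side of [8] is at least $\Delta$, and any route will do. Suppose that $Q$ has fewer than $G$ connectors.

Let $H$ be the union of the routes of $j$, and cut $Q$ at each of its nodes that belongs to $H$. Each piece is either one facility of $H$ or an *excursion*, which has no facility and no interior node in $H$. All facilities at $o_j$ and $d_j$ belong to $H$. An excursion therefore leads from an end of a main facility $e$ of $H$ to an end of a main facility $e'$ of $H$.

We first show that $e=e'$. Map both ends of every main facility to that facility in $I$, and map every origin and destination to its shipment. An access connector then corresponds to one edge of $I$, and an inner connector to two edges through its owner. The excursion becomes a walk from $e$ to $e'$ that avoids $j$ and has length at most $2G-2$. If $e\ne e'$, this walk and the edges $ej$ and $je'$ contain a cycle of length at most $2G$, contrary to [7].

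Each excursion thus joins the two ends of one main facility of $H$. Replace it by that facility. The result is a path from $o_j$ to $d_j$ in $H$ with no repeated node, hence a route. For this route, $\operatorname{miss}(Q)$ is the number of excursions. It remains to show that each excursion contains an access connector.

Suppose that one does not, and contract every main facility to a point. The connectors of the excursion become a nonempty closed walk with no repeated edge and no loop. This walk contains a cycle, possibly of length two. After contraction, the inner connectors of any one owner form disjoint paths, so the cycle has at least two owners.

Divide the cycle into maximal runs with a common owner. We obtain distinct main facilities $e_1,\dots,e_m$, with $2\le m<G$, and owners $j_1,\dots,j_m$. With indices read cyclically, $j_h$ is adjacent in $I$ to $e_h$ and $e_{h+1}$, and $j_h\ne j_{h+1}$. The closed walk $e_1j_1e_2j_2\cdots e_mj_me_1$ never reverses an edge immediately. It therefore contains a cycle of length less than $2G$, contrary to [7]. ∎

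**Lemma 5:** For a negative instance, $F^*\ge n(1-c_1\sqrt\eta)\,f\big((\bar z-\sqrt\eta\,\mathbf 1)_+\big)$.

**Proof:** Let $v$ be optimal, with path flows $h_Q$. Removing cycles lowers the loads, so we may suppose that no path repeats a node. We may also suppose that $F(v)\le n\hat f$, since otherwise there is nothing to prove.

Assumption 2 bounds the total flow on the connectors:
$$\sum_Qh_Q\operatorname{acc}(Q)\le c_0\big(\eta^2n+\eta F(v)\big)\le c_0(1+\hat f)\,\eta n,$$
$$\sum_Qh_Q\operatorname{inn}(Q)\le c_0\Big(\Delta n+\frac\Delta\eta F(v)\Big)\le c_0(1+\hat f)\,\frac\Delta\eta\,n .$$

Move the flow of each path to the route given by Lemma 4, and call the new loads $\tilde v$. Since $\Delta/G=\eta^2/\Delta$, inequality [8] gives

$$\sum_{e\text{ main}}\big|(\tilde v_e-v_e)_+\big|\le\sum_Qh_Q\operatorname{miss}(Q)\le3c_0(1+\hat f)\,\eta n. \qquad [9]$$

Let $x_{i\gamma}(\ell)$ be the fraction of shipment $(i,\gamma)$ that now uses route $\ell$, and let $x_i=\operatorname{avg}_\gamma x_{i\gamma}$. A base edge $it$, with $i=(u,s)$, color $c$ and label $\ell$, contributes
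$$\frac{a_0}k\sum_\nu x_{i,\sigma_{c\nu}\gamma}(\ell)$$
to $\tilde v^s_{(t,\gamma)}$. The same edge contributes $a_0x_i(\ell)$ to $y_t^s(x)$.

Apply Lemma 2(i) to each such edge. As the coefficients in [4] sum to at most $LB$,
$$\operatorname{avg}_\gamma\big|\tilde v^s_{(t,\gamma)}-y_t^s(x)\big|\le LB\cdot\frac\eta L=B\eta .$$
By Lemma 1, the average of $|\tilde v_e^s-\bar z^s|$ over the main facilities is then at most $2B\eta$. Together with [9], this gives
$$\operatorname{avg}_{e\text{ main}}\big|(\bar z-v_e)_+\big|\le c_1\eta .$$

By Markov's inequality, at least $(1-c_1\sqrt\eta)n$ main facilities have $v_e\ge(\bar z-\sqrt\eta\,\mathbf 1)_+$. The lemma follows because $f$ is nondecreasing. ∎

**Proof of Theorem 2:** By Lemmas 3 and 5 and inequality [5], the optimal costs for positive and negative instances are separated by a factor greater than $r$. Multiply all lengths by $\Delta/\eta$. They become the integer constants $\Delta/\eta$, $\Delta/\eta^2$ and $1$. Subdividing each facility into facilities of length 1 does not change the optimal cost. The remaining restrictions hold by construction. ∎

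Strategic models are used mainly to compare investments. The same number governs this task.

**Corollary 1:** Let $\mathcal F$ satisfy Assumptions 1 to 3. Two scenarios are given by two sets of lengths on one network, with the same demand. Their optimal costs are known to differ by a factor greater than a fixed $r\ge1$. If $r>\rho(\mathcal F)$, the cheaper scenario can be identified in polynomial time. If $r<\rho(\mathcal F)$, it cannot, unless P = NP.

**Proof:** In the first case apply Theorem 1 with $(1+\varepsilon)\rho(\mathcal F)\le r$, and choose the scenario with the smaller $LB$.

In the second case we use the self-reduction argument of Selman (1979). Divide the lengths of Step 3 by $n$, and put $\beta=\varphi+2\eta\hat f$. Our reduction then sends satisfiable Boolean formulas to instances with $F^*\le\beta$, and unsatisfiable ones to instances with $F^*>r\beta$.

Given a satisfiable formula, fix one variable in both ways and place the two resulting networks side by side. Each scenario sets the lengths of one of them to zero. If exactly one of the two formulas is satisfiable, the cheaper scenario identifies it. If both are, either answer will do. Repeating this step finds a satisfying assignment in polynomial time. ∎

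## 7.0 The Cost Functions

We now evaluate the threshold, beginning with delay costs. Suppose that a unit of stream $s$ on facility $e$ uses $\omega_{es}>0$ units of capacity and has value of time $\alpha_{es}>0$. Put
$$X_e=\sum_s\alpha_{es}v_e^s,\qquad Y_e=\sum_s\omega_{es}v_e^s ,$$
and consider

$$F(v)=\sum_e\Big(\sum_sc_{es}v_e^s+X_e\sum_{k=0}^qb_{ek}Y_e^k\Big),\qquad c_{es},\,b_{ek}\ge0. \qquad [10]$$

The number of products and all the coefficients are now part of the input. We say that the *spread* is at most $\kappa$ if, on each facility, the ratios $\alpha_{es}/\omega_{es}$ differ by a factor of at most $\kappa$.

Define the *equivalent volumes*
$$\Theta_{ek}=\sum_s\big(\alpha_{es}\,\omega_{es}^k\big)^{1/(k+1)}v_e^s$$
and the convex model

$$\check F(v)=\sum_e\Big(\sum_sc_{es}v_e^s+\sum_{k=0}^qb_{ek}\Theta_{ek}^{k+1}\Big). \qquad [11]$$

For $\kappa>1$ let

$$K_q(\kappa)=\max_{0\le t\le1}\frac{1-t+t\kappa}{\big(1-t+t\kappa^{1/(q+1)}\big)^{q+1}} . \qquad [12]$$

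For $q\ge1$ and $h=\kappa^{1/(q+1)}$, differentiation gives
$$K_q(\kappa)=\frac{\kappa-h}{q(h-1)}\left(\frac{q(\kappa-1)}{(q+1)(\kappa-h)}\right)^{q+1},\qquad K_1(\kappa)=\frac{(1+\sqrt\kappa)^2}{4\sqrt\kappa}.$$

The denominator in [12] is a power mean of order $1/(q+1)$. It decreases to $\kappa^t$ as $q$ grows. Hence $K_q(\kappa)$ increases to
$$K_\infty(\kappa)=\max_{0\le t\le 1}\,(1-t+t\kappa)\kappa^{-t}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}.$$

These numbers are the generalized Kantorovich constant and the ratio of Specht (1960). The inequalities in the next lemma are classical (see Furuta et al., 2005), and we include their short proof. The index $e$ is omitted.

**Lemma 6:** If the spread is at most $\kappa$, then $\Theta_k^{k+1}\le XY^k\le K_k(\kappa)\,\Theta_k^{k+1}$. If it is exactly $\kappa$, then $\rho(XY^k)=K_k(\kappa)$.

**Proof:** By a change of units, take $\omega_s=1$ and $\alpha_s\in[1,\kappa]$. By homogeneity, take $Y=1$. The first inequality is then Jensen's inequality.

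Write $\alpha_s=1-t_s+t_s\kappa$ and $t=\sum_st_sv^s$, so that $X=1-t+t\kappa$. Concavity of the $(k+1)$-th root gives $\Theta_k\ge1-t+t\kappa^{1/(k+1)}$. This proves the second inequality. Since $\Theta_k^{k+1}$ is convex, the two inequalities imply $\rho(XY^k)\le K_k(\kappa)$.

Conversely, let $v$ place $1-t$ on a stream of value 1 and $t$ on a stream of value $\kappa$, where $t$ attains the maximum in [12]. Put $\theta_s=\alpha_s^{1/(k+1)}$. Let $z_s$ be the load that has $\Theta_k/\theta_s$ in stream $s$ and zero elsewhere. Then $v$ is the convex combination of the $z_s$ with weights $\theta_sv^s/\Theta_k$. Each $z_s$ costs $\Theta_k^{k+1}$, while $v$ costs $K_k(\kappa)\,\Theta_k^{k+1}$. ∎

**Theorem 3:** Fix a rational $\kappa>1$ and an integer $q\ge1$. For the costs [10] with spread at most $\kappa$, the ratio $(1+\varepsilon)K_q(\kappa)$ is attained in polynomial time by minimizing [11]. Every ratio below $K_q(\kappa)$ is NP-hard to attain. This holds already for two products and one mode, on one-way or on two-way facilities, with any one fixed delay polynomial of degree $q$ with nonnegative coefficients. If the degree is part of the input, given in unary, the threshold is $K_\infty(\kappa)$.

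**Proof:** Lemma 6 gives $\check F\le F\le K_q(\kappa)\check F$. It is therefore enough to minimize $\check F$ within a factor $1+\varepsilon$.

Round the coefficients of the $\Theta_{ek}$ to rationals with relative error $O(\varepsilon/q)$. Then apply Algorithm B with a one-dimensional geometric grid for each scalar $\Theta_{ek}$. After small path flows are deleted, the nonzero values of $\Theta_{ek}$ lie in an interval whose ends have polynomial encoding length. Each term is convex and has elasticity at most $q+1$. The proof of Theorem 1 thus applies, in time polynomial also in $q$.

For the converse, let $f=X\,d(Y)$ with $d$ of degree $q$, and take two products with values 1 and $\kappa$. This function satisfies Assumptions 1 and 2. As $t\to\infty$, $f(tz)/t^{q+1}$ tends to a positive multiple of $XY^q$. Scaling the combination in Lemma 6 therefore gives $\rho(f)\ge K_q(\kappa)$, and Theorem 2 applies. The last statement follows because $K_q(\kappa)$ increases to $K_\infty(\kappa)$. ∎

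Three further cases follow directly from Theorems 1 and 2.

*Volume discounts.* Let $f$ be an increasing concave function of the total flow, with $f(0)=0$, initial slope 1 and limiting slope $\beta\in(0,1)$. Then $\beta|z|\le f(z)\le|z|$. A small load is a convex combination of zero and a very large load, so $\rho(f)=1/\beta$. Shortest path routing, which ignores consolidation altogether, attains this ratio. Unless P = NP, no polynomial algorithm guarantees a smaller constant, even on two-way networks.

*Single track operation.* Let $z^+$ and $z^-$ be the flows in the two directions, and let
$$f=(z^+)^2+(z^-)^2+2\beta z^+z^-,\qquad\beta\ge1 .$$
Then $|z|^2\le f\le\frac{1+\beta}2|z|^2$. Writing $(1,1)$ as the midpoint of $(2,0)$ and $(0,2)$ shows that the threshold is $(1+\beta)/2$. If instead the cost is a running time plus a delay for meets, $f=z^++z^-+z^+z^-$, the same combination at large volumes gives $\rho(f)=\infty$. Every constant ratio is then NP-hard to attain.

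*Delays that are not polynomial.* Let $f=X\,d(Y)$, where $Y d(Y)$ is convex, $\omega_s=1$ and $\alpha_s\in[1,\kappa]$. Since $Yd(Y)\le f\le\kappa Yd(Y)$, ignoring the values of time gives the ratio $\kappa$. No smaller ratio is valid for this whole class unless P = NP. Take $d(Y)=\epsilon+(1-1/Y)_+$. Combine one unit of value $\kappa$, with weight $1-\mu$, and two units of value 1, with weight $\mu$. The ratio in [2] tends to $\kappa$ when first $\epsilon$ and then $\mu$ tend to zero.

## 8.0 Stationary Flows

A flow is *stationary* if every shipment uses only paths of least marginal cost. The Gauss-Seidel linear approximation algorithm of Guélat, Florian and Crainic stops at any such flow. We show that this stopping condition gives a much weaker guarantee than [11]. Let
$$\Lambda_q(\kappa)=\left(\frac{(\kappa+q)(1+q\kappa)}{(q+1)^2\kappa}\right)^{(q+1)/2}.$$

**Theorem 4:** For every $\kappa>1$, $q\ge1$ and $\varepsilon>0$, there is an instance with two products of values 1 and $\kappa$, one destination and costs $\lambda_eXY^q$, which has a stationary flow of cost greater than $(\Lambda_q(\kappa)-\varepsilon)F^*$.

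**Proof:** Take links $1,\dots,2m+1$ entering the destination, and shipments with the same indices. Links of length zero allow shipment $i$ to use link $i$ or link $i+1$. The last shipment may use only the last link. Shipment $i$ has value $\alpha_i=\kappa$ for odd $i$ and $\alpha_i=1$ for even $i$.

Assign shipment $i$ to link $i$. The delay of this link is $t_i=\lambda_ig_i^q$, and its cost is $C_i=\alpha_ig_it_i$. The positive numbers $t_i$ and $C_i$ can be prescribed freely by the choice of $g_i$ and $\lambda_i$.

The marginal cost for shipment $i$ is $(q+1)\alpha_it_i$ on link $i$, and $(\alpha_i+q\alpha_{i+1})t_{i+1}$ on link $i+1$. Choose the $t_i$ so that these are equal. The flow is then stationary.

If shipment $i$ were alone on link $i+1$, it would cost
$$C_i\,\frac{t_{i+1}}{t_i}\Big(\frac{g_i}{g_{i+1}}\Big)^q=\frac{C_i}{A_i}\Big(\frac{C_i}{C_{i+1}}\Big)^q,\qquad A_i=\frac{(\alpha_i+q\alpha_{i+1})^{q+1}}{(q+1)^{q+1}\,\alpha_i\,\alpha_{i+1}^q}.$$
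The numbers $A_i$ depend only on the parity of $i$, and $A_1A_2=\Lambda^2$, where $\Lambda=\Lambda_q(\kappa)$.

Set $C_i=1$ for odd $i$ and $C_i=\zeta$ for even $i$, with $\zeta^{q+1}=\Lambda/A_1=A_2/\Lambda$. The displayed cost is then $\zeta/\Lambda$ for odd $i$ and $1/\Lambda$ for even $i$.

Move every shipment except the last to the next link. The last link now carries two shipments, at a cost independent of $m$. Hence $F^*\le m(1+\zeta)/\Lambda+O(1)$, while the stationary flow costs $m(1+\zeta)+1$. Let $m$ tend to infinity. ∎

As $q$ grows, $\Lambda_q(\kappa)$ tends to $\exp\big((\kappa+1/\kappa)/2-1\big)$. The threshold $K_\infty(\kappa)$ grows only like $\kappa/(e\ln\kappa)$. The following table gives some values.

| spread $\kappa$ | threshold, $q=1$ | threshold, $q=4$ | threshold, any degree | $\Lambda_4(\kappa)$ |
|---|---|---|---|---|
| 2 | 1.030 | 1.049 | 1.061 | 1.212 |
| 5 | 1.171 | 1.286 | 1.367 | 2.811 |
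| 10 | 1.370 | 1.649 | 1.857 | 7.988 |

The model [11] is convex and differentiable, so the original Gauss-Seidel algorithm may be applied to it by changing only the cost functions. The resulting flow can then be used to start the same algorithm on [10]. Since this second phase never increases the cost, the guarantee obtained from the first phase is preserved.

## 9.0 Conclusions

Under Assumptions 1 to 3, and unless P = NP, the approximation threshold of the multimode multiproduct model is the convexity gap of its cost functions. The same number determines how different two scenarios must be before they can always be ranked efficiently. For polynomial delays with nonnegative coefficients, the threshold is attained by weighting each product with a geometric mean of its value of time and its use of capacity.

These are worst case results. The networks of section 6 have a growing number of origin/destination pairs, need not be planar, and involve very large constants. The thresholds for planar networks, and for a fixed number of origins, are not determined here.
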